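# ILL-CONDITIONING OF BAND REDUCTIONS FOR A CONVECTION-DIFFUSION MODEL PROBLEM WITH VARIABLE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvectors of discretized convection-diffusion operators are often too ill conditioned to explain the behavior of GMRES. For a separable model problem, Liesen and Strakoš [*SIAM J. Sci. Comput.*, 26 (2005), pp. 1989–2009] replaced them by an orthogonal reduction to tridiagonal blocks. They proposed looking for well-conditioned reductions to simple structures in more general problems. We show that an arbitrarily small variation of the diffusion coefficient can rule out such reductions.

We consider the finite difference (mass-lumped) version of their scheme on a fixed grid of $N^d$ points, $d\ge2$, as the mesh Peclet number $P_h$ tends to infinity. For large $N$ and almost every diffusion coefficient, each similarity that lowers the bandwidth from $N^{d-1}$ to $cN^{d-1}$ has condition number at least $P_h^{cN}$, where $c>0$ depends only on $d$. The same holds for each similarity that leaves two parts of comparable size coupled by blocks of rank at most $cN^{d-1}$. The orders $N^{d-1}$ and $N$ are both optimal. If lower order coefficients of the size of the diffusion also vary generically, then for $d=2$ every tridiagonalization has condition number of order at least $P_h^{N-4}$. For $d\ge3$ and $N\ge3$ the best order is exactly $P_h^{N-1}$, which the eigenvectors attain.

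**Key words.** convection-diffusion problem, GMRES, nonnormality, band reduction, condition number, matrix polynomials, dimension expanders

**AMS subject classifications.** 65F10, 65F35, 15A21, 65N22

## 1. Introduction

Suppose that GMRES [19], started from zero, is applied to a system with the matrix $A$ and to the transformed system with the matrix $B=X^{-1}AX$. The two sequences of residuals satisfy

$$
\frac1{\kappa(X)}\frac{\|\hat r_j\|}{\|\hat r_0\|}\le\frac{\|r_j\|}{\|r_0\|}\le\kappa(X)\frac{\|\hat r_j\|}{\|\hat r_0\|},\qquad \kappa(X)\equiv\|X\|\,\|X^{-1}\|. \tag{1.1}
$$

An analysis based on (1.1) needs both a simple $B$ and a moderate $\kappa(X)$. When convection dominates, a diagonal $B$ typically comes with a huge $\kappa(X)$; see Reddy and Trefethen [18] and Ernst [11].

Liesen and Strakoš [15] avoided this difficulty for a streamline upwind Petrov–Galerkin (SUPG) discretization with constant coefficients and a wind parallel to one axis. There a sine transform gives $\kappa(X)=1$ and a direct sum of tridiagonal blocks. Their model problem remains a test case for the theory of GMRES; see [8] and [3, Problem 2.14]. In [15, Section 5] they turned the approach into a general proposal: give up diagonality, and look for a well-conditioned transformation to some other tractable structure.

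We ask whether such a transformation exists when the problem is no longer separable. We keep the domain, the wind, and the rule for the stabilization parameter, lump the mass matrix, and let the diffusion coefficient vary. Throughout, the grid of $N^d$ points is fixed and the mesh Peclet number $P_h$ tends to infinity. Lumping is essential for this order of limits, as section 5 explains.

The answer is negative for a large class of structures. Cutting the grid in half leaves two parts coupled by a block of rank $N^{d-1}$. Theorem 3.1 shows that, for large $N$ and all diffusion coefficients outside an algebraic subset, lowering this rank by more than a constant factor requires $\kappa(X)\ge P_h^{cN}$. This covers band matrices, block-diagonal matrices with low rank corrections, and sparsity patterns with small separators. Theorem 4.1 concerns the tridiagonal structure used in [15], when generic lower order terms are also present. It determines the best exponent of $P_h$ to within three for $d=2$, and exactly for $d\ge3$, $N\ge3$.

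The closest earlier results that we know of concern unitary transformations or the class of all matrices. Zero patterns attainable by unitary similarity are limited by a dimension count; see An and Đoković [4]. Herrero and Szarek [13] proved that some matrices are far from all unitarily reducible ones. Banks, Kulkarni, Mukherjee, and Srivastava [5] showed that a relative perturbation of size $\epsilon$ can always give an eigenvector condition number of at most $4n^{3/2}(1+1/\epsilon)$, where $n$ is the order of the matrix.

Comparing numbers of parameters cannot prove Theorem 3.1. Our matrices have $O(n)$ parameters, whereas the excluded band matrices have on the order of $nN^{d-1}$. Instead we show that the transfer polynomial from the inflow to the outflow boundary can imitate a dimension expander in the sense of Lubotzky and Zelmanov [17]. Expansion has been used as an obstruction to approximate decompositions of modules by Elek [10] and Eckert [9].

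Section 2 sets up the discrete problem. Section 3 proves the general lower bound, section 4 compares tridiagonalization with diagonalization, and section 5 discusses the scope of the results. All transformations may be complex. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm.

## 2. Specification of the discrete problem

For $d\ge2$ and a positive function $\mu$, consider

$$
-\nu\,\nabla\cdot(\mu\nabla u)+w\cdot\nabla u=0\quad\text{in }(0,1)^d,\qquad w=[0,\dots,0,1]^T, \tag{2.1}
$$

with Dirichlet data. We use a uniform grid of width $h=(N+1)^{-1}$ and put

$$
P_h\equiv\frac h{2\nu},\qquad t\equiv\frac{\nu}{h}=\frac1{2P_h}<1,\qquad q\equiv N^{d-1},\qquad n\equiv Nq .
$$

We add the streamline diffusion tensor $\hat\delta ww^T$ with $\hat\delta=h/2-\nu\mu$. This is the parameter $\hat\delta_*$ of [15], evaluated with the local diffusion.

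### 2.1. The discretized operator

The unknowns form $N$ *layers* perpendicular to the wind. Each layer is a copy of the grid graph $Q=\{1,\dots,N\}^{d-1}$. For an edge $\omega=\{x,y\}$ of $Q$ let $v_\omega=e_x-e_y\in\mathbb R^q$. For an edge joining $x$ to the lateral boundary let $v_\omega=e_x$. Central differences, multiplied by $h$, give

$$
A=A(t)=(I-S)\otimes I+t\,\mathrm{diag}(K_1,\dots,K_N),\qquad K_j=\sum_\omega\mu_{j\omega}v_\omega v_\omega^T . \tag{2.2}
$$

Here $S$ is the downward shift of order $N$, and $\mu_{j\omega}$ is the value of $\mu$ at the midpoint of the edge $\omega$ in layer $j$. For $d=2$ and $\mu\equiv1$, the matrix $hA$ is [15, (2.18)] with $\delta=\delta_*$ and with the mass matrix replaced by $hI$. The matrix (2.2) is also the all-at-once implicit Euler matrix of a diffusion equation whose coefficient depends on time.

We study two families of tuples $(K_1,\dots,K_N)$.

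* In the *diffusion family* the $K_j$ are as in (2.2), and the parameters are the weights $\mu_{j\omega}>0$.
* In the *general family* the $K_j$ are arbitrary real matrices with the same nonzero pattern, and the parameters are their entries. This accounts for additional terms $\nu(c_0u+\sum_{i<d}c_i\partial_iu)$ with variable $c_i$ in (2.1).

*Example* 2.1. If $\mu$ does not depend on the last coordinate, then all $K_j$ equal one symmetric matrix. Diagonalizing it and reordering the unknowns transforms $A$ orthogonally into a direct sum of $q$ bidiagonal Toeplitz blocks, for every $t$. This is the reduction of [15]. ∎

### 2.2. Scaling and eigenvectors

Define

$$
G\equiv S\otimes I+\mathrm{diag}(K_1,\dots,K_N),\qquad \Delta\equiv\mathrm{diag}\big((-t)^{-1},\dots,(-t)^{-N}\big)\otimes I .
$$

Then $G$ does not depend on $t$, and $A=I+t\Delta G\Delta^{-1}$. Our lower bounds will allow a perturbation $E$ with $\|E\|\le t^{N+1}$. Since $\kappa(\Delta)=t^{-(N-1)}$, we have

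$$
A+E=I+t\Delta\tilde G\Delta^{-1},\qquad\|\tilde G-G\|\le t . \tag{2.3}
$$

For almost every member of either family, the $K_j$ are diagonalizable and have disjoint spectra. Then $G$ has a nonsingular eigenvector matrix $W$. The matrix $\Delta W$ diagonalizes $A$, and

$$
\kappa(\Delta W)\le\kappa(W)\,t^{-(N-1)} . \tag{2.4}
$$

### 2.3. Structure of the transformed matrices

We say that a matrix $B$ of order $n$ has a *cut of rank at most $b$* if, after a symmetric permutation,

$$
B=\begin{bmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{bmatrix},\qquad \operatorname{rank}B_{12}\le b,\quad\operatorname{rank}B_{21}\le b, \tag{2.5}
$$

where $B_{11}$ and $B_{22}$ are square and of order at least $n/3$.

*Example* 2.2. Band matrices with $b$ diagonals on each side of the main one have such a cut. So do quasiseparable matrices of order $b$, and direct sums of blocks of order at most $n/3$ plus a correction of rank $b$. Another example is any matrix whose graph falls into two parts of at most $2n/3$ vertices when $b$ vertices are removed. For planar graphs one can take $b\le\sqrt{8n}$; see [16]. ∎

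## 3. Analysis of general reductions

Our main result is the following.

THEOREM 3.1. *For every $d\ge2$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$. For each member of either family outside a proper algebraic subset, there is a $t_0>0$ such that, whenever $t<t_0$, $\|E\|\le t^{N+1}$, and $X^{-1}(A(t)+E)X$ has a cut of rank at most $cN^{d-1}$,*

$$
\kappa(X)\ \ge\ t^{-cN}=(2P_h)^{cN}.
$$

The matrix $A$ itself has a cut of rank at most $N^{d-1}$, and (2.4) gives a cut of rank zero with the exponent $N-1$. Hence neither order can be improved. The exceptional set is closed and has measure zero, so the theorem applies to smooth coefficients arbitrarily close to $\mu\equiv1$. For $d\ge3$ and large $N$, it also excludes a well-conditioned reduction to any matrix with a planar graph.

### 3.1. Derivation of a necessary condition

Let $\mathbb P_k$ be the space of $\mathbb C^q$-valued polynomials of degree less than $k$. Let $L_k\subset\mathbb C^n$ consist of the vectors supported on the first $k$ layers. The map

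$$
\pi\Big(\sum_iz^if_i\Big)\equiv\sum_iG^i(e_1\otimes f_i)
$$

satisfies $\pi(zf)=G\pi(f)$, and it is a bijection from $\mathbb P_k$ to $L_k$ for $k\le N$. By induction,

$$
\pi\big((zI-K_1)\cdots(zI-K_j)v\big)=e_{j+1}\otimes v,
$$

where $e_{N+1}=0$. Division by a monic matrix polynomial therefore gives

$$
\ker\pi=\Phi\,\mathbb C^q[z],\qquad\Phi(z)\equiv(zI-K_1)\cdots(zI-K_N). \tag{3.1}
$$

We call $\Phi$ the *transfer polynomial*.

If a subspace $\mathcal F\subset\mathbb P_k$ has rank $\rho$ over the field $\mathbb C(z)$, then its elements are determined by some $\rho$ of their components. Thus

$$
\rho\ge\dim\mathcal F/k . \tag{3.2}
$$

We call a $q\times q$ matrix polynomial $\Psi$ *$(\ell,\varepsilon)$-split* if there are subspaces $\mathcal F,\mathcal H\subset\mathbb P_\ell$, each of dimension at least $q\ell/4$, such that

$$
g^T\Psi f\equiv0\quad(f\in\mathcal F,\ g\in\mathcal H),\qquad\dim\mathcal F+\dim\mathcal H\ge(1-\varepsilon)q\ell . \tag{3.3}
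$$

LEMMA 3.2. *Let the integers $0\le a<k\le\ell\le N$ and $b\ge0$ satisfy*

$$
\frac{3k}{\ell}+\frac{2N}{\ell}\cdot\frac{qa+2Nb}{qk}\le\varepsilon\le\frac1{12}. \tag{3.4}
$$

*Suppose that, along a sequence $t\to0$, there are $E$ and $X$ with $\|E\|\le t^{N+1}$ and $\kappa(X)\le t^{-a}$ such that $X^{-1}(A+E)X$ has a cut of rank at most $b$. Then $\Phi$ is $(\ell,\varepsilon)$-split.*

*Proof.* Let $\mathcal R_1(t)$ and $\mathcal R_2(t)$ be spanned by the two groups of columns of $\Delta^{-1}X$ that correspond to (2.5). By (2.3),

$$
\dim\big(\mathcal R_i(t)+\tilde G\mathcal R_i(t)\big)\le\dim\mathcal R_i(t)+b .
$$

Along a subsequence these spaces have constant dimensions and converge to spaces $\mathcal R_1,\mathcal R_2$. The limits need not be complementary, but their dimensions add up to $n$, and

$$
\dim(\mathcal R_i+G\mathcal R_i)\le\dim\mathcal R_i+b . \tag{3.5}
$$

The complementary projectors onto $\mathcal R_1(t)$ and $\mathcal R_2(t)$ are $\tilde P_i=\Delta^{-1}P_i\Delta$, with $\|P_i\|\le\kappa(X)$. For $v\in L_{k-a}$, the part of $\tilde P_iv$ beyond layer $k$ has norm at most

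$$
t^{k+1}\,t^{-a}\,t^{-(k-a)}\|v\|=t\,\|\tilde P_1v+\tilde P_2v\| .
$$

The spaces $\{(\tilde P_1v,\tilde P_2v):v\in L_{k-a}\}$ have dimension $q(k-a)$. By the last estimate, each of their limits lies in $(\mathcal R_1\cap L_k)\times(\mathcal R_2\cap L_k)$. Hence one of the $\mathcal R_i$, which we call $\mathcal R$, satisfies

$$
\dim\mathcal R=\theta Nq,\qquad\tfrac13\le\theta\le\tfrac23,\qquad\dim(\mathcal R\cap L_k)\ge\theta q(k-a).
$$

Next we impose on $v\in\mathcal R\cap L_k$ the conditions $Gv\in\mathcal R,\dots,G^{2N}v\in\mathcal R$, one after another. By (3.5), each lowers the dimension by at most $b$. Put

$$
\sigma\equiv(qa+2Nb)/k,\qquad\rho\equiv\lceil\theta q-\sigma\rceil ,
$$

and note that $\rho>0$ by (3.4). By (3.2) there is a $q\times\rho$ polynomial matrix $F$ of rank $\rho$ and degree less than $k$ whose columns $f$ satisfy $\pi(z^jf)\in\mathcal R$ for $0\le j\le2N$.

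Consider the polynomials $Fy$ with $y\in\mathbb C^\rho[z]$ of degree less than $N+\ell-k$. They form a subspace of $\mathbb P_{N+\ell}$ of dimension $\rho(N+\ell-k)$, and $\pi$ maps this subspace into $\mathcal R$. By (3.1), its intersection with $\ker\pi$ equals $\Phi\mathcal F$ for a subspace $\mathcal F\subset\mathbb P_\ell$. We have

$$
\dim\mathcal F\ge\rho(N+\ell-k)-\theta Nq\ge\theta q\ell-qk-2N\sigma .
$$

Let $\mathcal H\equiv\{g\in\mathbb P_\ell:g^TF\equiv0\}$. Since $\rho\le\min\{q,\theta q+1\}$ and $\ell\le q$,

$$
\dim\mathcal H\ge q\ell-\rho(\ell+k)\ge(1-\theta)q\ell-2qk .
$$

By construction $g^T\Phi f\equiv0$ for $g\in\mathcal H$ and $f\in\mathcal F$. Finally, (3.4) says that $3qk+2N\sigma\le\varepsilon q\ell\le q\ell/12$, which gives all the required bounds on the dimensions. ∎

### 3.2. Permutations without almost invariant subspaces

Kassabov [14] proved that the symmetric groups have generating sets of bounded size whose Cayley graphs are uniform expanders. We use the equivalent formulation in terms of unitary representations, and we write each generator as a product of two involutions. This gives absolute constants $r$ and $\gamma$ such that every finite symmetric group contains involutions $\tau_1,\dots,\tau_r$ (the identity is allowed) with

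$$
\|v-\bar v\|\le\gamma\max_i\|\tau_iv-v\| \tag{3.6}
$$

for every vector $v$ of every unitary representation. Here $\bar v$ is the average of $v$ over the group.

We need permutations that move points only a short distance. Put $p\equiv2^{d+4}dr$ and assume $N\ge p$. Divide $\{1,\dots,N\}$ into consecutive intervals $J_1,\dots,J_p$ whose lengths differ by at most one. A *box* is a product of $d-1$ sets of the form $J_i\cup J_{i+1}$. The boxes have the following properties.

* They cover $Q$, and their sides have at most $4N/p$ points.
* According to the parities of their indices, they fall into $2^{d-1}$ classes of mutually disjoint boxes.
* Any two are joined by a chain of at most $dp$ boxes in which consecutive members share at least $(2p)^{1-d}q$ points.

For each box choose $r$ involutions of that box as in (3.6). Denote all the resulting $q\times q$ permutation matrices by $\tau_1,\dots,\tau_M$, where $M=r(p-1)^{d-1}$, and let $\tau_0=I$. The next lemma adapts the argument of [17].

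LEMMA 3.3. *There is a constant $C$, depending only on $d$, with the following property. If $\mathcal E\subset\mathbb C^q$ has dimension $\rho$ and $\dim(\mathcal E+\tau_i\mathcal E)\le\rho+\beta$ for all $i$, then*

$$
\rho(q-\rho)/q\le C(\beta+1).
$$

*Proof.* Let $P$ be the orthogonal projector onto $\mathcal E$. Since $\dim(\mathcal E\cap\tau_i\mathcal E)\ge\rho-\beta$,

$$
\|P-\tau_iP\tau_i\|_F^2=2\rho-2\operatorname{trace}(P\tau_iP\tau_i)\le2\beta .
$$

For a box $D$, let $P_D$ be the average of the conjugates of $P$ under the permutations of $D$. Then (3.6) gives $\|P-P_D\|_F\le\gamma\sqrt{2\beta}$.

The vectors supported on $D$ with sum zero form an irreducible representation that occurs once in $\mathbb C^q$. Hence $P_D$ acts on them as a scalar $\alpha_D\in[0,1]$. If $I_D$ is the coordinate projector of $D$, then $(P_D-\alpha_DI)I_D$ has rank and norm at most one. Therefore

$$
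\|(P-\alpha_DI)I_D\|_F\le\eta\equiv\gamma\sqrt{2\beta}+1 .
$$

For two boxes this implies $|\alpha_D-\alpha_{D'}|\,|D\cap D'|^{1/2}\le2\eta$. Following the chains of boxes, we find that all $\alpha_D$ lie within $C_1\eta/\sqrt q$ of one number $\alpha$. Summation over the boxes gives $\|P-\alpha I\|_F\le C_2\eta$, where $C_1$ and $C_2$ depend only on $d$. On the other hand,

$$
\|P-\alpha I\|_F^2=\rho(1-\alpha)^2+(q-\rho)\alpha^2\ge\rho(q-\rho)/q .\qquad∎
$$

### 3.3. Transfer polynomials that do not split

We now build the permutations $\tau_i$ into a limit of transfer polynomials. The construction uses complex weights. This is legitimate because its only purpose is to show that an algebraic condition does not hold identically.

LEMMA 3.4. *There are $\lambda\in(0,1)$ and $\varepsilon\in(0,1/12]$, depending only on $d$, such that for all large $N$ and $\ell=\lfloor\lambda N\rfloor$, the members of either family with an $(\ell,\varepsilon)$-split transfer polynomial lie in a proper algebraic subset.*

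*Proof.* For fixed dimensions of $\mathcal F$ and $\mathcal H$, the identities in (3.3) are algebraic conditions on $(\Psi,\mathcal F,\mathcal H)$. Since Grassmannians are projective, the split polynomials of degree at most $N$ form an algebraic set. It therefore suffices to show that $\Phi$ is not split for some complex weights $\mu_{j\omega}$. This also covers the general family, which contains the diffusion family.

Reversal of polynomials and invertible affine changes of the variable map $\mathbb P_\ell$ onto itself. Thus, if $\Phi$ is split, so is

$$
\prod_{j=1}^N\big(I-(1+\eta\zeta)K_j\big),\qquad\eta>0, \tag{3.7}
$$

as a polynomial in $\zeta$. Say that $\Psi(\zeta)$ has *depth at most $j$* if it is the limit, as $\eta\to0$, of products of at most $j$ factors as in (3.7), with complex weights depending on $\eta$. Depth is subadditive under multiplication, and factors $I$ can be inserted by choosing zero weights. If all transfer polynomials were split, then every polynomial of depth at most $N$ would be split. We construct one that is not.

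*Step 1: gates.* For an edge $\omega$ of $Q$, let $\Pi_\omega\equiv v_\omega v_\omega^T/2$. For a matching of $Q$ and scalar polynomials $\psi_\omega$, consider the *gate*

$$
I+\sum_\omega(\psi_\omega(\zeta)-1)\Pi_\omega ,
$$

where the sum is over the matching. These projectors are mutually orthogonal, so gates on the same matching multiply edge by edge. A factor in (3.7) with $K_j=\sum c_\omega\Pi_\omega$ is the gate with $\psi_\omega=1-(1+\eta\zeta)c_\omega$. Hence constant gates have depth at most one. Moreover,

$$
\big(1-(1+\eta\zeta)(1+\eta\xi)\big)\big(1-(1+\eta\zeta)\alpha/\eta\big)\longrightarrow\alpha(\zeta+\xi)\qquad(\eta\to0).
$$

Factoring the $\psi_\omega$, we see that a gate of degree at most $j$, with $j\ge1$, has depth at most $2j$.

*Step 2: routing.* The gate with all $\psi_\omega=-1$ exchanges the endpoints of the edges of its matching. Every permutation of a path with $s$ vertices is a product of $s$ such exchanges. If $s_1$ and $s_2$ exchanges suffice for two graphs, then $2s_1+s_2$ suffice for their Cartesian product; see [2] for both facts. Consequently, arbitrary permutations of all the boxes of one class can be carried out simultaneously with depth at most $8dN/p$.

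*Step 3: interpolation.* For $1\le i\le M$, choose by Hermite interpolation a polynomial $\psi_i$ of degree less than $2\ell(M+1)$ with

$$
\psi_i\equiv-1\ \bmod(\zeta-i)^{2\ell},\qquad\psi_i\equiv1\ \bmod(\zeta-i')^{2\ell}\quad(0\le i'\le M,\ i'\ne i).
$$

Put $\Psi_i\equiv I+(\psi_i-1)(I-\tau_i)/2$. A box has a Hamiltonian path. Each of its involutions is therefore conjugate, by a permutation of the box, to an exchange along a matching. The same permutation conjugates $\Psi_i$ to a gate.

Arrange the $\Psi_i$ in $2^{d-1}r$ groups, each containing one factor for every box of one class. The product over a group has depth at most $16dN/p+4\ell(M+1)$. Let $\Psi$ be the product of all the groups, and choose $\lambda\equiv(2^{d+2}r(M+1))^{-1}$. Then $\Psi$ has depth at most $N/2+N/2=N$, and

$$
\Psi\equiv\tau_i\ \bmod(\zeta-i)^{2\ell},\qquad i=0,\dots,M. \tag{3.8}
$$

*Step 4: absence of a splitting.* Suppose that $\mathcal F$ and $\mathcal H$ split $\Psi$. For $f\in\mathcal F$ and $g\in\mathcal H$, the polynomial $g^T\tau_if$ has degree less than $2\ell$. By (3.8) it has a zero of order $2\ell$, so it vanishes identically.

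By (3.2), there is a point at which the values of $\mathcal F$ and $\mathcal H$ form spaces $\mathcal E$ and $\mathcal E'$ of dimensions at least $\dim\mathcal F/\ell$ and $\dim\mathcal H/\ell$. Write $\rho=\dim\mathcal E$, so that $\rho\ge q/4$. All the spaces $\tau_i\mathcal E$, including $\mathcal E$ itself, lie in the annihilator of $\mathcal E'$. This annihilator has dimension at most $\min\{3q/4,\ \rho+\varepsilon q\}$. Lemma 3.3 now gives

$$
3q/16\le C(\varepsilon q+1).
$$

This is false for $\varepsilon=\min\{1/12,1/(16C)\}$ and large $N$. ∎

### 3.4. Proof of Theorem 3.1

Take $\lambda$, $\varepsilon$, and $\ell$ from Lemma 3.4, and put

$$
c=(\varepsilon\lambda)^2/768,\qquad k=\lfloor\varepsilon\ell/6\rfloor,\qquad a=\lceil cN\rceil,\qquad b=\lfloor cq\rfloor .
$$

For large $N$ we have $\ell\ge\lambda N/2$, $k\ge\varepsilon\lambda N/24$, and $a\le2cN<k$. The left-hand side of (3.4) is then at most $\varepsilon/2+384c/(\varepsilon\lambda^2)=\varepsilon$.

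Fix a member of either family outside the algebraic subset of Lemma 3.4. If the assertion failed for arbitrarily small $t$, then Lemma 3.2 would show that its transfer polynomial is split, which is a contradiction. ∎

## 4. Tridiagonal forms and the eigendecomposition

The constant $c$ obtained above is very small. For tridiagonal matrices a different argument reaches the exponent in (2.4), or comes within three of it.

THEOREM 4.1. *Consider a member of the general family whose parameters are algebraically independent over $\mathbb Q$; almost every member has this property. Let*

$$
s=N-4\quad\text{if }d=2,\ N\ge5,\qquad\qquad s=N-1\quad\text{if }d\ge3,\ N\ge3 .
$$

*There are $c_1,t_0>0$, depending on $N$ and the $K_j$, such that $\kappa(X)\ge c_1t^{-s}$ whenever $t<t_0$, $\|E\|\le t^{N+1}$, and $X^{-1}(A(t)+E)X$ is tridiagonal.*

The restriction on $E$ cannot be relaxed much. By the result of [5] quoted in section 1, a perturbation of norm at most $t^{s-1}$ permits diagonalization with $\kappa(X)=O(t^{-(s-1)})$.

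We shall show that a better conditioned tridiagonalization would produce too many similarities within the general family. Let $m=(d-1)q(N-1)/N$ be the number of edges of $Q$. Let $\mathcal T$ be the space of complex matrices $\mathrm{diag}(K_1,\dots,K_N)$ with the pattern of that family. Then $\mathcal G\equiv S\otimes I+\mathcal T$ has dimension $N(q+2m)$.

For $0\le a\le N-2$, let $\mathcal Z_a$ be the space of matrices whose layer blocks $(j,j')$ vanish for $j-j'>a$. For $G\in\mathcal G$ and a subspace $\mathcal V$ with $I\in\mathcal V\subset\mathcal Z_a$, define the algebraic set

$$
\mathcal L(G,\mathcal V)\equiv\{Y\in\mathcal V\cap GL_n(\mathbb C):\ YGY^{-1}\in\mathcal G,\ \ \mathcal VY^{-1}\subset\mathcal Z_a\}.
$$

It contains the nonzero multiples of $I$. We write $\dim_I$ for the local dimension at $I$.

### 4.1. Similarities produced by a tridiagonalization

We count parameters by transcendence degree, as in the theory of essential dimension [7].

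LEMMA 4.2. *Let the parameters of $G$ be algebraically independent. Suppose that, along a sequence $t\to0$, the matrix $X^{-1}(A+E)X$ is tridiagonal, $\|E\|\le t^{N+1}$, and $\kappa(X)t^{a+1}\to0$. Then, for some $\mathcal V$,*

$$
\dim_I\mathcal L(G,\mathcal V)\ge N(q+2m)-2n+2 .
$$

*Proof.* Let $\mathbb K$ be the algebraically closed field of complex sequences modulo a free ultrafilter. The classes of bounded sequences form a valuation ring $\mathcal O$. The limit along the ultrafilter is its residue map $\lim:\mathcal O\to\mathbb C$. We regard $X$, $\Delta$, and $\tilde G$ as matrices over $\mathbb K$.

For an algebraically closed subfield $\mathbb F\subset\mathbb K$ of finite transcendence degree, let $\Gamma_{\mathbb F}$ be the image of $\mathbb F^\times$ in $\mathbb K^\times/\mathcal O^\times$. It is a vector space over $\mathbb Q$. Abhyankar's inequality [1] states that

$$
\operatorname{trdeg}_{\mathbb Q}\lim(\mathbb F\cap\mathcal O)\le\operatorname{trdeg}_{\mathbb Q}\mathbb F-\dim_{\mathbb Q}\Gamma_{\mathbb F}. \tag{4.1}
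$$

Suppose that we adjoin an element whose class is not in $\Gamma_{\mathbb F}$ and take the algebraic closure. The transcendence degree grows by at most one, and $\dim_{\mathbb Q}\Gamma_{\mathbb F}$ grows by at least one. Thus any finitely many classes can be included in $\Gamma_{\mathbb F}$ without increasing the right-hand side of (4.1).

The eigenvalues of $G$ are distinct, so $\tilde G=W\Lambda W^{-1}$ with $W\in GL_n(\mathcal O)$ and $\Lambda$ diagonal over $\mathcal O$. By (2.3), the matrix $X^{-1}\Delta\tilde G\Delta^{-1}X$ is tridiagonal. Write it as $D_1B_0D_1^{-1}$, where $D_1$ is diagonal and the subdiagonal entries of $B_0$ are zero or one.

Let $\mathbb F$ be the algebraic closure of the field generated by the entries of $B_0$. Its transcendence degree is at most $2n-1$. It contains the entries of $\Lambda$ and of an eigenvector matrix $Z_0$ of $B_0$. Therefore $X^{-1}\Delta W=D_1Z_0D_2$ with $D_2$ diagonal.

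Enlarge $\mathbb F$ as above, so that the diagonal entries of $D_1$ and $D_2$ are units of $\mathcal O$ times elements of $\mathbb F$. Absorb these units into the columns of $X$ and $W$, which changes $\kappa(X)$ by a bounded factor. Now $X^{-1}\Delta W\in GL_n(\mathbb F)$. By (4.1), the field $\mathbb F_0\equiv\lim(\mathbb F\cap\mathcal O)$ has transcendence degree at most $2n-1$.

Gaussian elimination with complete pivoting gives

$$
X^{-1}\Delta W=U_1\Sigma U_2,\qquad U_1,U_2\in GL_n(\mathbb F\cap\mathcal O),\quad\Sigma\text{ diagonal}.
$$

Put $R=WU_2^{-1}$, $R_0=\lim R$, and $H=\lim U_2\Lambda U_2^{-1}$. Then $G=R_0HR_0^{-1}$, and $H$ has its entries in $\mathbb F_0$. Since $R=\Delta^{-1}XU_1\Sigma$,

$$
R_{il}(R^{-1})_{lj}=\frac{\Delta_{jj}}{\Delta_{ii}}\,(XU_1)_{il}\big((XU_1)^{-1}\big)_{lj}.
$$

If the layer of $i$ exceeds that of $j$ by more than $a$, this product is $O(\kappa(X)t^{a+1})$ and has limit zero. Let $\mathcal S$ and $\mathcal S'$ be the spaces of complex matrices that vanish wherever $R_0$ and $R_0^{-1}$, respectively, vanish. We have shown that $\mathcal S\mathcal S'\subset\mathcal Z_a$.

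The algebraic set

$$
\mathcal M\equiv\{Y\in\mathcal S\cap GL_n(\mathbb C):\ Y^{-1}\in\mathcal S',\ YHY^{-1}\in\mathcal G\}
$$

is defined over $\mathbb F_0$ and contains all nonzero multiples of $R_0$. Multiply $R_0$ by a number that is transcendental over $\mathbb F_0(R_0)$. The entries of the new $R_0$ generate over $\mathbb F_0$ a transcendental extension of $\mathbb F_0(G)$. Their transcendence degree over $\mathbb F_0$ is thus at least $\dim\mathcal G-(2n-1)+1$. The local dimension of $\mathcal M$ at $R_0$ is at least this large.

Finally, $\mathcal V\equiv\mathcal SR_0^{-1}$ satisfies $I\in\mathcal V\subset\mathcal Z_a$ and $\mathcal MR_0^{-1}\subset\mathcal L(G,\mathcal V)$. ∎

### 4.2. Similarities permitted by the stencil

We now bound the same dimension from above.

LEMMA 4.3. *If the parameters of $G$ are algebraically independent, then $\dim_I\mathcal L(G,\mathcal V)\le q+m(a+2)$ for every $\mathcal V$.*

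*Proof.* Let $u=\dim_I\mathcal L(G,\mathcal V)$.

*Step 1: decoupling the streamlines.* The local dimension of the fibers of an algebraic map is upper semicontinuous [12, Théorème 13.1.3]. Hence the pairs $(G',\mathcal V')$ with $\dim\mathcal V'=\dim\mathcal V$ and $\dim_I\mathcal L(G',\mathcal V')\ge u$ form a closed algebraic set, defined over $\mathbb Q$. Its projection to $\mathcal G$ is closed, because $\mathcal V'$ ranges over a Grassmannian. The projection contains a point with algebraically independent coordinates, so it is all of $\mathcal G$.

We may therefore replace $G$ by a matrix whose $K_j$ are diagonal, with algebraically independent diagonal entries. In the ordering by streamlines,

$$
G=\bigoplus_{x\in Q}G_x,\qquad G_x=S+\mathrm{diag}(\lambda_{x1},\dots,\lambda_{xN}).
$$

The torus that scales the individual streamlines acts by conjugation. It fixes $G$ and preserves $\mathcal G$ and $\mathcal Z_a$. A torus acting on a nonempty projective variety has a fixed point [6, Theorem 10.4]. So we may choose an invariant $\mathcal V$ for which $\mathcal L=\mathcal L(G,\mathcal V)$ has $\dim_I\mathcal L\ge u$.

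Let $\mathcal U$ be the Zariski tangent space of $\mathcal L$ at $I$. Differentiating the defining conditions gives

$$
I\in\mathcal U,\qquad UG-GU\in\mathcal T\quad(U\in\mathcal U),\qquad\mathcal U\mathcal U\subset\mathcal Z_a . \tag{4.2}
$$

By invariance, $\mathcal U$ is the direct sum of a space of block-diagonal matrices and of spaces $\mathcal U_{xy}$, $x\ne y$, each supported on the single block $(x,y)$. We identify the elements of $\mathcal U_{xy}$ with $N\times N$ matrices.

*Step 2: the off-diagonal blocks.* For $U\in\mathcal U_{xy}$, the matrix $UG_y-G_xU$ is diagonal. If $x$ and $y$ are not neighbors, it is zero, and then $U=0$ because the spectra are disjoint.

The map $U\mapsto Ue_1$ is injective on $\mathcal U_{xy}$. Indeed,

$$
Ue_{j+1}\in(G_x-\lambda_{yj}I)Ue_j+\mathbb Ce_j ,
$$

so $Ue_1=0$ makes $U$ strictly upper triangular. If its outermost nonzero superdiagonal had index $i\ge1$, we would have $U_{j,j+i}(\lambda_{y,j+i}-\lambda_{xj})=0$ for all $j$, which is impossible. Transposing and reversing the indices shows that $U\mapsto e_N^TU$ is injective as well.

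Fix $x$ and put

$$
\mathcal C\equiv\mathbb Ce_1+\sum_{y\ne x}\mathcal U_{xy}e_1,\qquad\mathcal C'\equiv\mathbb Ce_N^T+\sum_{y\ne x}e_N^T\mathcal U_{yx}.
$$

Let $U\in\mathcal U_{xy}$ and $U'\in\mathcal U_{y'x}$, where we also allow $U=I$ with $y=x$, and $U'=I$. By (4.2), both $U'$ and $U'U$ have lower bandwidth at most $a$. The matrix $G_x^iU-UG_y^i$ has lower bandwidth less than $i$. Hence $U'G_x^iU$ has lower bandwidth at most $a+i$, and $\mathcal C'$ annihilates

$$
\mathcal C+G_x\mathcal C+\dots+G_x^{N-2-a}\mathcal C .
$$

Each summand increases the dimension. Otherwise the sum would be a proper invariant subspace of $G_x$ containing the cyclic vector $e_1$. It follows that $\dim\mathcal C+\dim\mathcal C'\le a+2$. By the two injectivity statements, $\dim\mathcal U_{xy}+\dim\mathcal U_{yx}\le a+2$ for each edge $\{x,y\}$. Thus

$$
\sum_{x\ne y}\dim\mathcal U_{xy}\le m(a+2). \tag{4.3}
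$$

*Step 3: removing these blocks.* For each $x\neq y$, choose $\dim\mathcal U_{xy}$ linear forms in the block $(x,y)$ that are independent on $\mathcal U_{xy}$. Let $\mathcal L'\subset\mathcal L$ be the common zero set of all these forms. It is invariant under the torus, and (4.3) gives $\dim_I\mathcal L'\ge u-m(a+2)$.

The torus acts trivially on the tangent space of $\mathcal L'$ at $I$. It therefore acts trivially on every $\mathfrak m^j/\mathfrak m^{j+1}$, where $\mathfrak m$ is the maximal ideal of the local ring at $I$. An entry of an off-diagonal block has a nontrivial weight, so it lies in $\bigcap_j\mathfrak m^j=0$. Hence the components of $\mathcal L'$ through $I$ consist of block-diagonal matrices $Y=\bigoplus Y_x$.

*Step 4: the diagonal blocks.* Consider an irreducible algebraic curve through $I$ in $\mathcal L'$, and fix $x$. Along the curve, $Y_xG_xY_x^{-1}$ is $S$ plus a diagonal matrix, and it has the eigenvalues of $G_x$. By continuity it equals $G_x$. Thus $Y_x$ is a polynomial in $G_x$. If $y_j$ is its eigenvalue corresponding to $\lambda_{xj}$, then its corner entry is the divided difference

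$$
e_N^TY_xe_1=\sum_j\phi_jy_j,\qquad\phi_j\equiv\prod_{i\ne j}(\lambda_{xj}-\lambda_{xi})^{-1}.
$$

For two points $Y,Y'$ of the curve we have $Y'Y^{-1}\in\mathcal Z_a$, and so $\sum_j\phi_jy_j'/y_j=0$. Differentiation in $Y'$ at $Y$ gives $\sum_j\phi_j\,dy_j/y_j=0$. Taking residues at any point of the smooth projective model of the curve, we obtain $\sum_j\phi_j\operatorname{ord}(y_j)=0$.

By algebraic independence, this integer relation is an identity of rational functions in the $\lambda_{xj}$. The pole along $\lambda_{xi}=\lambda_{xj}$ cancels only if $\operatorname{ord}(y_i)=\operatorname{ord}(y_j)$. So $y_i/y_j$ has no poles and is constant. Its value at $I$ is one, and hence $Y_x$ is a multiple of the identity.

Such curves cover the components of $\mathcal L'$ through $I$. Therefore $\dim_I\mathcal L'\le q$, and $u\le q+m(a+2)$. ∎

### 4.3. Proof of Theorem 4.1

If the assertion fails, then $\kappa(X)t^s\to0$ along some sequence $t\to0$. Lemmas 4.2 and 4.3, with $a=s-1$ and $n=Nq$, give

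$$
m(2N-s-1)\le q(N+1)-2 .
$$

For $d=2$ and $s=N-4$, this reads $(N-1)(N+3)\le(N-1)(N+2)$, which is false. For $d\ge3$ and $s=N-1$, the left-hand side is $(d-1)q(N-1)$. This is at least $q(N+1)$ when $N\ge3$, so the inequality is again false. ∎

## 5. Concluding discussion

For the scheme (2.2), the orthogonal reduction of Example 2.1 is exceptional. On a large grid with a generic diffusion coefficient, no transformation whose condition number stays bounded as $P_h\to\infty$ decouples the problem substantially better than a cut through the grid. In three dimensions, with generic lower order terms, passing from diagonal to tridiagonal matrices does not lower the exponent of $P_h$ at all.

These results limit the use of (1.1), but they do not say that GMRES is sensitive to the coefficients. For a fixed right-hand side that is nonzero on the first layer, the Krylov spaces of $(I-S)\otimes I$ have full dimension up to step $N$. As $t\to0$, the GMRES residual norms for $A(t)$ therefore tend to those for $(I-S)\otimes I$, whatever the $K_j$ are. This agrees with the robustness of the convergence behavior expected in [15, Section 5]. A proof of such robustness for variable coefficients, however, cannot in general rest on a well-conditioned band reduction of the perturbed matrix.

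Our bounds are asymptotic in $P_h$ for fixed $N$, and the proofs give no value of $t_0$. With the consistent mass matrix of [15], the two-dimensional limit matrix for $\nu\to0$ has $N$ distinct eigenvalues. The corresponding spectral projectors stay bounded for fixed $N$, so Theorem 3.1 does not carry over to that scheme in this order of limits. For both schemes, the limit $N\to\infty$ at a fixed Peclet number remains open. We also do not know whether the exponent in Theorem 3.1 can be raised to $(1-o(1))N$ for cuts of rank $o(N^{d-1})$.
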